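\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Zipf's Law Forbids Neural Collapse:\\ Variance Equals Information in Next-Token Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

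\begin{document}
\maketitle

\begin{abstract}
Abrahao (2026) proposed that the variance of language-model representations stores
information and is allocated by a law, and proved a one-sided bound for two-token
categories. We prove an equality and show that it comes from Zipf's law. Let the $j$th of
$C$ tokens have frequency proportional to $j^{-\alpha}$, and minimize cross-entropy with
weight decay $\lambda$ over unconstrained features. At $\alpha=1$, as $C\to\infty$ with
$C^{-1/2}\ll\lambda\log C\ll1$, the feature variance of every global minimizer is
$(2I+o(1))/(\lambda\log C)$, where $I$ is the mutual information between context and token.
The same formula gives the squared norm of every layer of an optimal deep ReLU network.
When token-identity dispersion is small, the variance divides between and within categories
according to the chain rule for $I$. The exponent $1$ is critical: conditional information
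forces a positive within-category \emph{share} of variance, uniformly over languages with
bounded likelihood ratios, for $\alpha\ge1$, and does not for $1/2<\alpha<1$. For weak
dependence we find the whole geometry. The feature Gram matrix is proportional to the power
$\alpha/(2\alpha-1)$ of the information kernel, so at $\alpha=1$ squared distance between
hidden states is proportional to the KL divergence between their next-token distributions.
\end{abstract}

\section{Introduction}

A classifier trained to its terminal phase sends each class to a single point
\citep{papyan}. A language model does not \citep{wu}. Across fourteen models,
\citet{abrahao} found that category structure typically accounts for 4--12\% of hidden-state
variance, and variation among contexts with the same next token for 79--91\%. That paper
argues that the remaining variance stores information, in proportions fixed by the corpus.

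Its main theoretical support is a floor. In a category of two tokens, feature dispersion is
at least a multiple of the conditional information, divided by the squared norm of the
readout. This leaves the central questions open. Collapse is a statement about the ratio of
within-class to between-class variance, and a floor on the numerator does not control the
ratio. Nor does a floor explain why variance should be \emph{proportional} to information.
Existing theory points the other way: at fixed vocabulary and vanishing weight decay,
contexts with the same set of possible continuations align, whatever probabilities they
assign to those continuations \citep{zhao24}.

We show that the missing ingredient is the tail of the vocabulary. A token pays for its head
row once per type and is rewarded once per occurrence. Weight decay therefore creates a
frontier in frequency rank, with well-fitted tokens before it and poorly fitted tokens after
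it. Larger features make rows cheaper and push the frontier out. Under Zipf's law, doubling
the feature variance moves the frontier by one octave, and every octave has the same mass.
A component of the representation with variance $v$ and information $I$ thus lowers the loss
by a multiple of $I\log v$, at a price proportional to $v$. The optimum has $v\propto I$.
For other exponents the gain is a power of $v$, and the optimum also depends on how thinly
the information is spread over directions.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Reduction.} The softmax objective splits exactly into one ridge problem per
token, and has an explicit large-vocabulary limit for every $\alpha>1/2$
(Proposition~\ref{prop:limit}). The width stays fixed as the vocabulary grows.
\item \textbf{An information law.} At $\alpha=1$, total variance is twice the mutual
information in natural units, at any signal strength (Theorem~\ref{thm:law}). The law holds
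for every layer of a deep ReLU network (Theorem~\ref{thm:deep}).
\item \textbf{Allocation.} Suppose within-category information is spread over many weakly
predictive directions. Its share of variance tends to $0$ for $\alpha<1$, to its share of
information for $\alpha=1$, and to $1$ for $\alpha>1$ (Theorem~\ref{thm:alloc}). Information
forbids collapse exactly when $\alpha\ge1$ (Corollary~\ref{cor:iff}).
\item \textbf{Geometry.} For weak dependence the optimal Gram matrix has a closed form, and
it reproduces the information metric at $\alpha=1$ (Theorem~\ref{thm:geom}).
\end{enumerate}

\paragraph{Status of the claims.}
All results are proved. They concern global minimizers, with a free output bias and a finite
set of contexts, as the vocabulary grows. The set of contexts can have any size, and the
constants in the allocation theorem do not depend on it. We report no experiments and prove
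nothing about training trajectories.

\section{A Zipfian vocabulary under weight decay}
\label{sec:setup}

\paragraph{The language.}
Let $\X$ be a finite set of contexts. Token $j\ge1$ has a weight $a_j>0$ and a
\emph{profile} $R_j$, the distribution of the contexts that it follows. At vocabulary size
$C$, the context $X$ and next token $Y$ have joint law
\[
P(x,j)=p_jR_j(x),\qquad p_j=c\,a_j,\qquad c=\Bigl(\sum_{j\le C}a_j\Bigr)^{-1}.
\]
Let $\mu_C$ be the law of $X$. For a distribution $R$ and a function $f$ on $\X$ we write
$Rf=\sum_xR(x)f(x)$.

\begin{assumption}[Power-law frequencies, stationary profiles]\label{asm:lang}
For some $\alpha>1/2$, $a_jj^\alpha\to1$. The empirical distribution of $R_1,\dots,R_N$
converges weakly to a law $\nu$ as $N\to\infty$. The mean profile $\mu=\int R\,d\nu$ has full
support, and $\mu_C\to\mu$.
\end{assumption}

From now on $\E$ denotes expectation over $R\sim\nu$, and
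\[
I=\E\,\KL(R\|\mu).
\]
For $\alpha\le1$, summation by parts shows that $\mu_C\to\mu$ is automatic and that
$I(X;Y)\to I$. In particular, profiles drawn independently from any $\nu$ with fully
supported mean satisfy the assumption almost surely. For $\alpha>1$, $I$ is the information
carried by the tail of the vocabulary. Profiles may have zeros.

\paragraph{The objective.}
The logits are $\ip{w_j}{h(x)}+b_j$, with $w_j,h(x)\in\mathbb R^d$ and fixed $d\ge|\X|$.
We minimize
\begin{equation}\label{eq:obj}
\mathcal L=\CE+\frac\lambda2\Bigl(\sum_{j\le C}|w_j|^2+\mu_C|h|^2\Bigr)
\end{equation}
over rows, biases and features, where $\CE$ is the cross-entropy under $P$. This is the
unconstrained features model (UFM) of \citet{abrahao}, with one feature vector per distinct
context and with a bias. Averaging the feature penalty over positions, instead of summing it,
only rescales the parameters and $\lambda$. The bias absorbs translations of $h$, so at a
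minimizer $\mu_Ch=0$ and $\mu_C|h|^2=\Var h(X)$.

\paragraph{The regime.}
Define the \emph{frontier} $n$ by $\lambda=c\,n^{1/2-\alpha}$. We let $C\to\infty$ with
\[
n\to\infty,\qquad n/C\to0 .
\]
At $\alpha=1$ we have $c\sim1/\log C$ and $\sqrt n=c/\lambda$, so the regime is
$C^{-1/2}\ll\lambda\log C\ll1$.

\section{Theory: one ridge problem per token}
\label{sec:theory}

The softmax normalizer couples all tokens. We first replace it by a single shared variable,
and then let the vocabulary grow.

\subsection{An exact split of the loss}

For a strictly positive distribution $m$ on $\X$ and a function $z$, let $m_z$ be the
distribution proportional to $m\,e^{z}$.

\begin{lemma}[Split over tokens]\label{lem:split}
\textup{[PROVED]}
Suppose $\mu_C$ has full support, and let $z_j=\ip{w_j}{h}$. Then
\[
\min_b\CE-H(Y\mid X)=\min_m\sum_{j\le C}p_j\,\KL(R_j\|m_{z_j}).
\]
\end{lemma}

\begin{proof}
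Let $Q(x,j)\propto m(x)e^{z_j(x)+b_j}$. The chain rule, in its two orders, gives
\[
\KL(P\|Q)=\KL(P_X\|Q_X)+\CE-H(Y\mid X)=\KL(P_Y\|Q_Y)+\sum_jp_j\KL(R_j\|m_{z_j}).
\]
For fixed $b$, some $m$ makes $Q_X=P_X$. For fixed $m$, some $b$ makes $Q_Y=P_Y$. Both sides
of the claim therefore equal $\min_{b,m}\KL(P\|Q)$.
\end{proof}

Each token thus fits its own profile by tilting a common \emph{default} $m$. The value of
this problem at ridge strength $s>0$ is
\[
e(R,s;h,m)=\min_w\Bigl\{\KL\bigl(R\|m_{\ip wh}\bigr)+\frac s2|w|^2\Bigr\},\qquad
\bar e(s;h,m)=\E\,e(R,s;h,m).
\]
We omit $m$ when $m=\mu$. Three properties will be used throughout.
\begin{enumerate}
\item[(E1)] The problem is strongly convex. Its value and its minimizer $w(R,s)$ are
continuous in $(R,s,h,m)$, and $\partial_se=\frac12|w(R,s)|^2$. The value depends on $h$ only
through its Gram matrix, is unchanged by translating $h$, and does not increase when
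coordinates are appended to $h$. Also $e(R,s;th,m)=e(R,s/t^2;h,m)$.
\item[(E2)] Taking $w=0$ for the upper bound and using Jensen's inequality
$\log m(e^z)\ge mz$ for the lower bound,
\[
\max\Bigl\{0,\ \KL(R\|m)-\frac{|Rh-mh|^2}{2s}\Bigr\}\le e\le\KL(R\|m).
\]
\item[(E3)] If the vectors $h(x)$ are linearly independent, then $e=O(s(1+\log^2s))$,
uniformly in $R$ and locally uniformly in $(h,m)$. To see this, solve
$\ip w{h(x)}=\log\bigl((R(x)+s)/m(x)\bigr)$. The KL term is then at most $|\X|s$.
\end{enumerate}

\subsection{The large-vocabulary limit}

Write $h=n^{1/4}\tilde h$ and $w_j=n^{-1/4}\tilde w_j$, and put
$s_j=n^{-\alpha}/a_j\sim(j/n)^\alpha$. By Lemma~\ref{lem:split},
\begin{equation}\label{eq:rescaled}
\min_{w,b}\frac{\mathcal L-H(Y\mid X)}{\lambda\sqrt n}
=\min_m\frac1n\sum_{j\le C}\frac{e(R_j,s_j;\tilde h,m)}{s_j}+\frac12\mu_C|\tilde h|^2 .
\end{equation}
This is a Riemann sum in $\sigma=j/n$. After subtracting a constant, its limit is
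\begin{equation}\label{eq:Psi}
\Psi(h,m)=\Phi(h,m)+\frac12\mu|h|^2,\qquad
\Phi(h,m)=\int_0^\infty\frac{\bar e(\sigma^\alpha;h,m)-I\one_{\sigma>1}}{\sigma^\alpha}\,d\sigma .
\end{equation}
By (E2), $\bar e(s;h,m)=I+\KL(\mu\|m)+O(1/s)$. Hence $\Phi$ takes values in
$(-\infty,\infty]$, and for $\alpha\le1$ it is infinite unless $m=\mu$. We call a minimizer of
$\Psi$, over defaults and over features of every dimension, a \emph{limit optimum}. Every
limit optimum has $\mu h=0$.

\begin{proposition}[Reduction]\label{prop:limit}
\textup{[PROVED; Appendix~\ref{app:limit}]}
The minimum of $\Psi$ is finite. For global minimizers of \eqref{eq:obj}, the rescaled
features $\tilde h$ stay bounded and the defaults $m$ stay bounded away from zero as
$C\to\infty$. Every limit point of $(\tilde h,m)$ is a limit optimum.
\end{proposition}

Rescaling does not affect variance shares. Statements about the shares of limit optima are
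therefore statements about the limiting shares of minimizers of \eqref{eq:obj}.

\section{The information law: variance equals mutual information}
\label{sec:law}

\begin{theorem}[Variance equals information]\label{thm:law}
\textup{[PROVED]}
Let $\alpha=1$ and $C^{-1/2}\ll\lambda\log C\ll1$. Every global minimizer of \eqref{eq:obj}
satisfies
\begin{equation}\label{eq:law}
\Var h(X)=\frac{2I+o(1)}{\lambda\log C},\qquad
\CE=H(Y\mid X)+\Bigl(1-\frac{\log n}{\log C}\Bigr)I+o(1).
\end{equation}
Moreover, for every Borel set $\mathcal S$ of profiles with $\nu(\partial\mathcal S)=0$,
\begin{equation}\label{eq:head}
\sum_{j:\,R_j\in\mathcal S}|w_j|^2
=\frac{2\,\E\bigl[\KL(R\|\mu)\one_{\mathcal S}(R)\bigr]+o(1)}{\lambda\log C}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to argue along subsequences on which $(\tilde h,m)$ converges to a limit optimum
$(h,\mu)$. At $\alpha=1$ the measure $d\sigma/\sigma^\alpha$ is invariant under dilation, so
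(E1) gives
\begin{equation}\label{eq:loghom}
\Phi(th)=\int_0^\infty\bigl(\bar e(s;h)-I\one_{s>1/t^2}\bigr)\frac{ds}s=\Phi(h)-2I\log t .
\end{equation}
The function $t\mapsto\Psi(th)$ is minimized at $t=1$, so $\mu|h|^2=2I$. Since
$\sqrt n\sim1/(\lambda\log C)$, the variance formula follows.

Because $\Phi(h)$ is finite, $\bar e(0+;h)=0$. Hence $e(R,0+;h)=0$ for $\nu$-almost every
$R$, and integrating $\partial_se$ gives
\[
\int_0^\infty|w(R,s)|^2\,ds=2\,\KL(R\|\mu).
\]
The row $\tilde w_j$ solves the ridge problem of token $j$. Taking Riemann sums over compact
ranges of $j/n$ yields
\[
\liminf\frac1n\sum_{j:\,R_j\in\mathcal S}|\tilde w_j|^2\ge2\,\E\bigl[\KL(R\|\mu)\one_{\mathcal S}\bigr],
\]
and the same holds for the complement of $\mathcal S$. The map $(w,h)\mapsto(w/t,th)$
preserves the logits, so a minimizer has $\sum_j|w_j|^2=\mu_C|h|^2$. Thus
$\frac1n\sum_j|\tilde w_j|^2\to2I$, which forces both sums to converge to their lower bounds.
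This is \eqref{eq:head}.

Finally, the constant subtracted from \eqref{eq:rescaled} is $(I+o(1))\log(C/n)$
(Appendix~\ref{app:limit}). What remains is $O(1)$, as are the rescaled penalties.
Multiplying by $\lambda\sqrt n=c$ gives the formula for $\CE$.
\end{proof}

The quantity $I$ here is the full Shannon information, with no quadratic approximation.
The law also covers models that are nearly perfect: for $n=C/\log C$, the cross-entropy is
within $o(1)$ of the entropy of the language. By \eqref{eq:head}, a category of tokens
defined by its profiles receives a fraction of the head's squared norm equal to its fraction
of the information.

Identity \eqref{eq:loghom} concerns only the head, so the law does not require unconstrained
features. Represent contexts by fixed input vectors and let
\[
h(x)=\mathrm{ReLU}\bigl(U_L\cdots\mathrm{ReLU}(U_1x)\bigr).
\]
Assume that some network of this depth has linearly independent features, as is the case for
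one-hot inputs. Let $W$ be the matrix with rows $w_j$.

\begin{theorem}[Every layer obeys the law]\label{thm:deep}
\textup{[PROVED; Appendix~\ref{app:deep}]}
Let $\alpha=1$ and $C^{-1/(L+1)}\ll\lambda\log C\ll1$. Suppose a network minimizes
$\CE+\frac\lambda2\bigl(\|W\|_F^2+\sum_l\|U_l\|_F^2\bigr)$ over all parameters and all hidden
widths. Then
\[
\|W\|_F^2=\|U_1\|_F^2=\dots=\|U_L\|_F^2=\frac{2I+o(1)}{\lambda\log C}.
\]
\end{theorem}

\section{The allocation: a transition at the Zipf exponent}
\label{sec:alloc}

Variance splits into between-group and within-group parts by the law of total variance.
Information splits in the same way by the chain rule. We now compare the two splits.

\begin{assumption}[$\beta$-regular language]\label{asm:reg}
The contexts are partitioned into blocks $\X_1,\dots,\X_K$, with $K=1$ allowed. For
$\nu$-almost every $R$ there is a block outside which $R$ vanishes and on which
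$e^{-\beta}\le R/\mu\le e^\beta$. A partition $T$ refines the blocks, and each cell of $T$ has
$\mu$-mass at least $e^{-\beta}$.
\end{assumption}

Let $\pi_k=\mu(\X_k)$, and let $\E_k$ denote expectation over the profiles of block $k$.
A superscript $t$ denotes conditioning on the cell $t$. Define
\[
I_k=\E_k\sum_{t\subset\X_k}R(t)\,\KL(R^t\|\mu^t),\qquad J=\sum_k\pi_kI_k,\qquad I_T=I-J.
\]
Thus $I_T$ is the information that the cell carries about the token, and $J$ is the
conditional information left in the context. For a limit optimum, let $\bar h$ be the
$\mu$-average of $h$ on each cell, let $h^\circ=h-\bar h$, and put
\[
G=\mu|\bar h|^2,\qquad D_k=\mu\bigl(|h^\circ|^2\bigm|\X_k\bigr),\qquad
D=\sum_k\pi_kD_k,\qquad B=\E|Rh^\circ|^2 .
\]
The total variance is $A=G+D$. Let $\rho\le1$ be the conditional maximal correlation:
$\rho^2$ is the largest value of $\E(Rf)^2$ over functions $f$ with $\mu f^2=1$ and mean zero
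on every cell. Then
\[
B\le\rho^2D .
\]
Small $\rho$ means that no single within-cell feature is very predictive. Many such features
together can still carry substantial information.

The main case is the one in which the cells are the blocks. The tokens of block $k$ then form
a category $S_k$, and the context determines the category, as it does in classification. The
quantities above become those of \citet{abrahao}: $I_k$ is
$I(\text{token};\text{context}\mid S_k)$, $D_k$ is the within-category dispersion, and $G$,
$B$ and $D-B$ are the between-category, token-identity and within-token variances.

\begin{theorem}[Three allocation regimes]\label{thm:alloc}
\textup{[PROVED; Appendix~\ref{app:alloc}]}
Consider a $\beta$-regular language with $I_T,J\ge\iota>0$. There is a constant $\kappa$,
depending only on $(\alpha,\beta,\iota)$, such that every limit optimum satisfies the
following.
\begin{enumerate}
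\item[(a)] If $\alpha=1$, variance follows the chain rule:
\[
|G-2I_T|+\max_k|D_k-2I_k|\le\kappa B^{1/10},\qquad
\Bigl|\frac DA-\frac JI\Bigr|\le\kappa\rho^{1/5}.
\]
\item[(b)] If $1/2<\alpha<1$, then $D/A\le\kappa\rho^{(1-\alpha)/\alpha}$.
\item[(c)] If $\alpha>1$, then $D/A\ge1-\kappa/\log(2/\rho)$.
\item[(d)] If $\alpha\ge1$, then $D/A\ge1/\kappa$, whatever the value of $\rho$.
\end{enumerate}
\end{theorem}

Part (a) replaces the information floor by an approximate equality, category by category,
with the universal slope $2$ and no dependence on a readout norm. Its error is controlled by
the identity dispersion, which \citet{abrahao} measured to be a small part of the total.

If contexts do not determine categories, take $K=1$ and let $T$ be any coarse grouping of
contexts. The between-token variance $\E|Rh|^2$ is at most $(\sqrt G+\sqrt B)^2$. At
$\alpha=1$, part (a) then shows that the within-token share is at least $J/I-O(\rho^{1/5})$.
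So within-token variance dominates whenever most of the information is diffuse.

\begin{corollary}[When collapse is forbidden]\label{cor:iff}
\textup{[PROVED]}
Fix $\alpha>1/2$, $\beta\ge2$ and $0<\iota\le0.1$. The infimum of the within-category share
$D/A$, over limit optima of $\beta$-regular languages with $I_T,J\ge\iota$, is positive if
and only if $\alpha\ge1$.
\end{corollary}

\begin{proof}
For $\alpha\ge1$ use Theorem~\ref{thm:alloc}(d). For the converse take two blocks, each a copy
of $\{\pm1\}^N$, with $\mu$ uniform and the blocks as cells. Let $\nu$ be uniform on the $4N$
profiles with $R/\mu=2\pm x_i$ on one block. Let the tokens cycle through these profiles, with
$a_j=(4N\lceil j/4N\rceil)^{-\alpha}$. Both assumptions hold, and
\[
I_T=\log2,\qquad J=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12>0.13,\qquad\rho^2=\frac1{4N}.
\]
By Theorem~\ref{thm:alloc}(b), $D/A\to0$ as $N\to\infty$.
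\end{proof}

In this family the two informations depend on neither $N$ nor $\alpha$. Yet as $N\to\infty$
the within-category share tends to $0$, to $J/I\approx0.16$, or to $1$, according as
$\alpha<1$, $\alpha=1$, or $\alpha>1$. There is no conflict with the floor of
\citet{abrahao}, which bounds absolute dispersion in terms of the information that the model
realizes.

\section{The feature frame: a power of the information kernel}
\label{sec:geom}

When dependence is weak we can identify every inner product. Let $R=\mu\,(1+\varepsilon\xi)$,
where $\xi$ is a bounded random function on $\X$ with $\mu\xi=0$ and $\E\xi=0$. Let $\sV$ be
the operator on $L^2(\mu)$ with kernel $\E\,\xi(x)\xi(x')$. We call $\varepsilon^2\sV$ the
\emph{information kernel}, since $2I=\varepsilon^2\tr\sV+O(\varepsilon^3)$. Let
$\sH_\varepsilon$ be the operator with kernel $\ip{h(x)}{h(x')}$, for any limit optimum.

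\begin{theorem}[Closed-form geometry]\label{thm:geom}
\textup{[PROVED; Appendix~\ref{app:geom}]}
Put $q=\alpha/(2\alpha-1)$ and $c_\alpha=\int_0^\infty(1+\sigma^\alpha)^{-2}d\sigma$. As
$\varepsilon\to0$,
\[
\sH_\varepsilon=\bigl(c_\alpha\,\varepsilon^2\sV\bigr)^{q}+o(\varepsilon^{2q}).
\]
At $\alpha=1$ we have $q=c_\alpha=1$, and therefore
\[
|h(x)-h(x')|^2=2\lim_{C\to\infty}\KL\bigl(P(\cdot\mid x)\,\|\,P(\cdot\mid x')\bigr)+o(\varepsilon^2).
\]
\end{theorem}

The exponent $q$ equals $1$ only at $\alpha=1$. For $\alpha<1$ it exceeds $1$, and the leading
modes take more than their share of variance. For $\alpha>1$ the weak modes do. As
$\alpha\to\infty$ it tends to $1/2$, the square root familiar from balanced matrix
factorization.

\begin{remark}[Identity dispersion and total variance]\label{rem:identity}
Let $\alpha=1$, and divide the profiles into categories of positive probability according to
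$\xi$. Let $\sV_k$ be the covariance of $\xi$ in category $k$. To leading order, the category
has conditional information $\frac12\varepsilon^2\tr\sV_k$, identity dispersion
$\varepsilon^4\tr(\sV\sV_k)$, and total variance $\varepsilon^2\tr\sV$. So total variance is
the same in every category, while identity dispersion tracks conditional information up to
the condition number of $\sV$ on its range. This is the qualitative pattern that
\citet{abrahao} reports.
\end{remark}

\section{Related work}

\paragraph{Collapse in language models.}
\citet{wu} measured incomplete collapse in language models. The variance decomposition, the
proposal that it follows information, and the contrast between type count in the penalty and
mass in the loss are due to \citet{abrahao}. Our results give conditions under which that
proposal is an asymptotic identity, and conditions under which it fails.

\paragraph{Unconstrained features.}
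The UFM has been analyzed for balanced classes \citep{zhu}, imbalanced classes
\citep{fang,seli,hong}, and many classes \citep{jiang}, in each case with deterministic
labels. The closest soft-label analysis is that of \citet{zhao24}. They fix the vocabulary,
take $d\ge C$ and let $\lambda\to0$, and find a limiting geometry that depends only on which
continuations are possible. In our regime the vocabulary always extends past the frontier,
and the probabilities determine the geometry.

\paragraph{Norms and information.}
\citet{levy} related word embeddings to pointwise mutual information. \citet{oyama} showed by
a second-order expansion that a squared embedding norm approximates twice a KL divergence
once the embedding is transformed by a Fisher metric; see also \citet{yokoi}. That relation
holds in any linear parametrization, so it does not say which parametrization training
selects. \citet{oyama} also observed proportionality for untransformed norms.
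Theorem~\ref{thm:geom} gives a mechanism for such proportionality under
objective~\eqref{eq:obj}, and Theorem~\ref{thm:law} needs no expansion.

\paragraph{Zipf's law in optimization.}
\citet{kunstner} identified $\alpha=1$ as the hardest exponent for gradient descent on a
linear bigram model with square loss, and \citet{benhaim} study cross-entropy. The loss
formula in \eqref{eq:law} is a regularized counterpart of the logarithmic learning curve of
\citet{kunstner}. Those papers concern rates of optimization, whereas we study learned
features.

\paragraph{Methods.}
The passages to the limit follow the usual scheme of $\Gamma$-convergence \citep{braides}.
Recovering a divergence by integrating a quadratic quantity along a path is familiar from the
I-MMSE formula \citep{guo}. Here the path is the ridge path, and the integral is the sum over
frequency ranks.

\section{Discussion and limitations}

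\paragraph{What the results show.}
Two ingredients make variance a measure of information in this model: weight decay charged
per token type, and equal mass in every octave of frequency rank. Together they fix the total
variance and, in the diffuse and weak-dependence regimes, its allocation. Neither answer
depends on the width once $d\ge|\X|$. This is consistent with the stability across model
sizes found by \citet{abrahao}.

\paragraph{Limitations.}
The vocabulary limit is taken at a fixed set of contexts, and we give no rate for it. The
constant in Theorem~\ref{thm:alloc} grows quickly with $\beta$ and the exponent $1/10$ is not
optimized, so the theorem does not predict the percentages of a particular model. Its
per-category equality assumes that the context determines the category. Real categories are
not determined in this way, and in the measurements of \citet{abrahao} their total variance
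does not track $I_k$, as in Remark~\ref{rem:identity}. Adaptive optimizers, normalization
layers and heads without a bias are outside the analysis.

\paragraph{Outlook.}
The results suggest an intervention: resample a synthetic corpus so that only the frequency
exponent changes. Corollary~\ref{cor:iff} supplies a family in which the within-category
share should then move from near zero to near one at constant information. The main open
theoretical question is whether gradient descent obeys a similar law, with training time in
the role of $1/\lambda$.

\appendix
\section{Deferred proofs}

\subsection{The large-vocabulary limit}
\label{app:limit}

In this subsection and the next, $\kappa$ may depend on the language but not on $C$, $M$, $h$
or $m$. For $1\le M\le C/(2n)$ put
\[
\ell_M=\frac1n\sum_{Mn<j\le C}\frac1{s_j},\qquad
\bar R_M=\frac1{n\ell_M}\sum_{Mn<j\le C}\frac{R_j}{s_j}.
\]
Since $\sum_{j\le N}(R_j-\mu)=o(N)$ and $a_j\sim j^{-\alpha}$, summation by parts gives
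$\bar R_M\to\mu$ uniformly in $M$. For fixed $M$, $\ell_M\to\int_M^\infty\sigma^{-\alpha}d\sigma$.
We also have the identity
\begin{equation}\label{eq:pyth}
\frac1n\sum_{j>Mn}\frac{\KL(R_j\|m)}{s_j}
=\frac1n\sum_{j>Mn}\frac{\KL(R_j\|\bar R_M)}{s_j}+\ell_M\KL(\bar R_M\|m).
\end{equation}
Let $\Lambda_C$ be the first term on the right when $M=1$. Summation by parts again gives
$\Lambda_C=(I+o(1))\ell_1$, which is $(I+o(1))\log(C/n)$ at $\alpha=1$. Write
$e_j=e(R_j,s_j;h,m)$ and $F_C(h,m)=\frac1n\sum_{j\le C}e_j/s_j-\Lambda_C$. By \eqref{eq:pyth},
\begin{equation}\label{eq:three}
F_C(h,m)=\frac1n\sum_{j\le n}\frac{e_j}{s_j}
+\frac1n\sum_{j>n}\frac{e_j-\KL(R_j\|m)}{s_j}+\ell_1\KL(\bar R_1\|m).
\end{equation}

\begin{lemma}\label{lem:gamma}
\begin{enumerate}
\item[(i)] If $(h_C,m_C)\to(h,m)$ with $m$ positive, then $\liminf F_C(h_C,m_C)\ge\Phi(h,m)$.
\item[(ii)] Let $h_C\to h$, where the $h(x)$ are linearly independent. Let $m$ be positive,
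with $m=\mu$ if $\alpha\le1$. Then $F_C(h_C,m_C)\to\Phi(h,m)<\infty$ for suitable $m_C$.
\item[(iii)] For large $C$, all $(h,m)$, and $1\le M\le C/(2n)$,
\[
F_C(h,m)\ge\ell_M\KL(\bar R_M\|m)
-\kappa\Bigl(1+\int_1^M\sigma^{-\alpha}d\sigma+M^{1-2\alpha}\mu|h|^2\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The measures $\frac1n\sum_j\delta_{(j/n,R_j)}$ converge to $d\sigma\otimes\nu$ on compact
ranges of $\sigma>0$. The ratio $s_j/(j/n)^\alpha$ is bounded above and below, and tends to
$1$ as $j\to\infty$. By (E1), the two sums in \eqref{eq:three}, restricted to a compact range,
converge to the corresponding integrals.

By (E2) the terms of the second sum are $O((j/n)^{-2\alpha})$, so that sum converges without
restriction. The terms of the first sum are nonnegative. The last term has lower limit at
least $\KL(\mu\|m)\int_1^\infty\sigma^{-\alpha}d\sigma$, with $0\cdot\infty=0$. This proves (i).

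For (ii), take $m_C=\bar R_1$ if $\alpha\le1$ and $m_C=m$ otherwise. The last term of
\eqref{eq:three} then converges to the value just stated. By (E3) the terms of the first sum
are $O(1+\log^2(j/n))$, so that sum also converges without restriction.

For (iii), use $e_j\ge0$ for $j\le Mn$ and (E2) for $j>Mn$. Since
$|R_jh-mh|^2\le\kappa\,\mu|h|^2$, the quadratic terms total at most
$\kappa M^{1-2\alpha}\mu|h|^2$. Apply \eqref{eq:pyth} to the terms $\KL(R_j\|m)$. The case
$M=1$ of \eqref{eq:pyth} gives $\Lambda_C\le\frac1n\sum_{j>n}\KL(R_j\|\bar R_M)/s_j$. The terms
with $j>Mn$ now cancel. In those with $n<j\le Mn$, the divergence is bounded because
$\bar R_M$ is close to $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
By \eqref{eq:rescaled}, the pair $(\tilde h,m)$ minimizes $F_C+\frac12\mu_C|\cdot|^2$. By (ii)
the minimum is bounded above. Apply (iii) with a large fixed $M$. Since $2\alpha>1$, both
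$\mu|\tilde h|^2$ and $\KL(\bar R_M\|m)$ are bounded, which gives the compactness claims.

Let $(h,m)$ be a limit point, and let $(h',m')$ be any pair with finite $\Psi$. Append to
$h'(x)$ the one-hot vector of $x$, multiplied by $\delta>0$. The resulting features are
linearly independent, and their Gram matrix can be realized in $\mathbb R^d$. By (i), (ii) and
(E1), $\Psi(h,m)\le\Psi(h',m')+\delta^2/2$. Let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}
\label{app:deep}

Put $\tau=c/\lambda$ and now let $n=\tau^{L+1}$, so that $1\ll n\ll C$. Substitute
$U_l=\tau^{1/2}\tilde U_l$ and $w_j=\tau^{-L/2}\tilde w_j$. After minimizing over the head,
dividing by $c$ and subtracting a constant, the objective is
\[
\min_mF_C(\tilde h,m)+\Omega,\qquad\Omega=\tfrac12\sum_l\|\tilde U_l\|_F^2,
\]
where $\tilde h$ is computed with the matrices $\tilde U_l$. Its minimum is bounded above, by
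Lemma~\ref{lem:gamma}(ii) applied to a fixed network $g$ with independent features.

Take $M=2+\mu|\tilde h|^2\le\kappa(1+\Omega)^L$. If $M\le C/(2n)$, Lemma~\ref{lem:gamma}(iii)
gives $F_C\ge-\kappa\log M$. Otherwise $F_C\ge-\Lambda_C\ge-\kappa\log M$. Hence $\Omega$ is
bounded, and so is $\tilde h$. By (iii) with $M=1$, the default stays bounded away from zero.
Embed the features isometrically in $\mathbb R^{|\X|}$ and pass to a subsequence on which
$(\tilde h,m,\Omega)\to(h,m_*,\Omega_*)$. By (i), $\Phi(h,m_*)$ is finite, so $m_*=\mu$.

Form a competitor by multiplying each $\tilde U_l$ by $t^{1/L}$ and running, in parallel, a
copy of $g$ with all weights multiplied by $\delta$. Its features $(t\tilde h,\delta^Lg)$ have
a linearly independent limit. Use (i), (ii) and (E1), and then let $\delta\to0$:
\[
\Phi(h)+\Omega_*\le\Phi(th)+t^{2/L}\Omega_*=\Phi(h)-2I\log t+t^{2/L}\Omega_*\qquad(t>0).
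\]
Differentiating at $t=1$ gives $\Omega_*=LI$. Multiplying one layer by a positive number and
dividing the next by it preserves the logits, so at a minimizer all $L+1$ matrices have the
same norm. Their common squared norm is $2\tau\Omega/L=\tau(2I+o(1))$. \qed

\subsection{Proof of Theorem~\ref{thm:alloc}}
\label{app:alloc}

Here $\kappa$ and the $O(\cdot)$ terms depend only on $(\alpha,\beta,\iota)$. Fix a limit
optimum with features $h$. Note that $I\le\beta$, that there are at most $e^\beta$ cells, and
that $\E_kR=\mu(\cdot\mid\X_k)$. On each cell $t$ of the block of $R$, we have
$R(t)\ge e^{-2\beta}$ and $e^{-2\beta}\le R^t/\mu^t\le e^{2\beta}$.

If distributions satisfy $P\le\theta P'$, then for every $Q$,
\[
\KL(P\|Q)\le\log\theta+\theta\sum_xP'(x)\log_+\frac{P'(x)}{Q(x)}
\le\log\theta+\theta\bigl(\KL(P'\|Q)+1\bigr).
\]
Consequently, on these cells,
\begin{equation}\label{eq:compare}
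\KL(R^t\|Q)\le\kappa\bigl(1+\KL(\mu^t\|Q)\bigr),\qquad
\KL(\mu^t\|Q)\le\kappa\bigl(1+\KL(R^t\|Q)\bigr).
\end{equation}

\paragraph{The within-cell problem.}
For $R$ in block $k$ and any default $m$, define
\[
f_R(w;m)=\sum_{t\subset\X_k}R(t)\,\KL\bigl(R^t\|m^t_{\ip w{h^\circ}}\bigr),\qquad
\varphi_k(s;m)=\E_k\min_w\Bigl\{f_R(w;m)+\frac s2|w|^2\Bigr\}.
\]
The chain rule gives $\KL(R\|m_{\ip wh})\ge f_R(w;m)$. Let $y$ be $\log(m/\mu)$, centered under
$\mu$ on each cell. Jensen's inequality on each cell gives
$f_R(w;m)\ge f_R(0;\mu)-Ry-\ip w{Rh^\circ}$, and $\E_kRy=0$. Hence
\begin{equation}\label{eq:fine}
\bar e(s;h,m)\ge\sum_k\pi_k\varphi_k(s;m),\qquad
\varphi_k(s;m)\ge I_k-\frac{\E_k|Rh^\circ|^2}{2s},\qquad\varphi_k(s;\mu)\le I_k .
\end{equation}

Jensen's inequality also gives
$\KL(R\|\mu_{\ip wh})\ge\KL(R\|\mu_{\ip w{\bar h}})-\ip w{Rh^\circ}$. Comparison with $w=0$
shows that the optimal row for $(h,\mu)$ has $\frac s2|w|^2\le\min\{\beta,\ip w{Rh}\}$. Since
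$\E|Rh|^2\le A$, Cauchy--Schwarz yields
\begin{equation}\label{eq:coarse}
\bar e(s;h)\ge\bar e(s;\bar h)-\min\Bigl\{\sqrt{2\beta B/s},\ 2\sqrt{AB}/s\Bigr\}.
\end{equation}

The next lemma says that frequent tokens can fit the cell probabilities almost for free.
Let $u(x)$ be the one-hot vector of the cell of $x$.

\begin{lemma}\label{lem:comp}
Suppose $m(t)=\mu(t)$ for every cell, and let $\eta=\max_t\KL(\mu^t\|m^t)$. Suppose $h'$
contains, in disjoint sets of coordinates, $\delta u$ and $\sqrt{\theta_k}\,h^\circ\one_{\X_k}$
for $k=1,\dots,K$. With $\zeta=s/\delta^2$,
\[
\bar e(s;h',m)\le\sum_k\pi_k\varphi_k(s/\theta_k;m)+\kappa\zeta\bigl((1+\eta)^2+\log^2\zeta\bigr).
\]
Also $\bar e(s;\delta u)\le J+\kappa\zeta(1+\log^2\zeta)$.
\end{lemma}

\begin{proof}
Fix $R$ in block $k$, and let $w$ solve its within-cell problem at strength $s/\theta_k$. The
logit $z=\ip w{h^\circ}\one_{\X_k}$ can be realized with $h'$ at cost $s|w|^2/(2\theta_k)$. By
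\eqref{eq:compare}, $f_R(w;m)\le f_R(0;m)\le\kappa(1+\eta)$. A second use of
\eqref{eq:compare} gives $\KL(\mu^t\|m^t_z)\le\kappa(1+\eta)$ for $t\subset\X_k$. Since
$\mu^tz=0$,
\[
c_t:=\log m^t(e^z)=\KL(\mu^t\|m^t_z)-\KL(\mu^t\|m^t)=O(1+\eta).
\]
Use $\delta u$ to add the logit $v_t=\log(R(t)/\mu(t))-c_t$ on each cell of $\X_k$, and
$v_t=\log\zeta$ on every other cell. Before normalization, each cell of $\X_k$ now has mass
$R(t)$, and the other cells have total mass at most $\zeta$. The divergence is therefore at
most $f_R(w;m)+\zeta$, and the added ridge cost is $\frac\zeta2\sum_tv_t^2$. Average over $R$.
For the last claim use the same construction with $w=0$ and $m=\mu$.
\end{proof}

\paragraph{Part (a).}
Here the default is $\mu$ and $A=2I$. The first bound is trivial for $B>1$. Otherwise take any
$\delta\in(0,1]$ with $B\le\delta^{10}$, and put $s_0=\delta^6$.

Let $g=(\bar h,\delta u)$ and $\psi(s)=\bar e(s;g)-J$. Since $g$ is constant on cells,
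$\psi\ge0$. By (E2), $\psi(s)\to I_T$ at rate $1/s$. By Lemma~\ref{lem:comp},
$\psi(s)=O(\delta^2)$ for $s\le2s_0$. For $\theta\in[\frac12,2]^{K+1}$ define
\[
\Xi(\theta)=\int_0^{s_0}\sum_k\pi_k\varphi_k(s/\theta_k;\mu)\frac{ds}s
+\int_{s_0}^\infty\bigl(J+\psi(s/\theta_0)-I\one_{s>1}\bigr)\frac{ds}s .
\]
Use \eqref{eq:fine} below $s_0$. Above $s_0$, use \eqref{eq:coarse} and
$\bar e(s;\bar h)\ge\bar e(s;g)$. Since $\sqrt{B/s_0}\le\delta^2$, we obtain
\[
\Phi(h)\ge\Xi(\one)-O(\delta^2).
\]
In particular $\Xi(\one)$ is finite. Now rescale the components separately:
\[
h_\theta=\bigl(\sqrt{\theta_0}\,g,\ \sqrt{\theta_1}\,h^\circ\one_{\X_1},\ \dots,\
\sqrt{\theta_K}\,h^\circ\one_{\X_K}\bigr).
\]
Below $s_0$ apply Lemma~\ref{lem:comp}, where $\zeta\le2\delta^4$. Above $s_0$ use only the
coordinates of $g$. This gives $\Phi(h_\theta)\le\Xi(\theta)+O(\delta^2)$. A change of
variables shows that
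\begin{align*}
\Xi(\theta)-\Xi(\one)
&=\sum_k\pi_k\int_{s_0}^{s_0/\theta_k}\varphi_k(s;\mu)\frac{ds}s
+\int_{s_0/\theta_0}^{s_0}\psi(s)\frac{ds}s-I_T\log\theta_0\\
&=-\sum_k\pi_kI_k\log\theta_k-I_T\log\theta_0+O(\delta^2),
\end{align*}
because \eqref{eq:fine} gives $\varphi_k=I_k+O(B/s_0)$ on $[s_0/2,2s_0]$. The inequality
$\Psi(h)\le\Psi(h_\theta)$ now reads
\[
\Bigl[(\theta_0-1)\frac G2-I_T\log\theta_0\Bigr]
+\sum_k\pi_k\Bigl[(\theta_k-1)\frac{D_k}2-I_k\log\theta_k\Bigr]\ge-\kappa\delta^2 .
\]
Set one coordinate of $\theta$ to $1\pm\delta/2$ and the others to $1$. This gives
$|G-2I_T|\le\kappa\delta$ and $|D_k-2I_k|\le\kappa\delta$. Let $\delta$ decrease to
$B^{1/10}$. The bound on $D/A$ follows from $B\le2\beta\rho^2$ and $A=2I\ge4\iota$.

\paragraph{Part (b).}
Again the default is $\mu$. Put $\gamma=(1-\alpha)/\alpha\in(0,1)$. Up to an additive
constant, $\Psi(h)=\frac12\mu|h|^2-\Gamma(h)$, where
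\[
\Gamma(h)=\int_0^\infty\bigl(I-\bar e(\sigma^\alpha;h)\bigr)\sigma^{-\alpha}d\sigma,\qquad
\Gamma(th)=t^{2\gamma}\Gamma(h).
\]
Optimality in $t$ gives $A=2\gamma\Gamma(h)$. For $r\ge0$,
\begin{equation}\label{eq:minint}
\int_0^\infty\min\{I,r\sigma^{-\alpha}\}\,\sigma^{-\alpha}d\sigma\le\kappa r^\gamma .
\end{equation}
With (E2) this gives $\Gamma(h)\le\kappa A^\gamma$, so $A\le\kappa$.

By Lemma~\ref{lem:comp}, $I-\bar e(s;u)\ge\iota/2$ for $s\le1/\kappa$, so
$\Gamma(u)\ge1/\kappa$. Comparison with $tu$ gives
$\Gamma(h)\ge\max_t\{t^{2\gamma}\Gamma(u)-t^2/2\}\ge1/\kappa$. Hence $A\ge1/\kappa$.

Finally compare $h$ with $\bar h$. By \eqref{eq:coarse} and \eqref{eq:minint},
\[
D/2\le\Gamma(h)-\Gamma(\bar h)\le\kappa(AB)^{\gamma/2}\le\kappa\rho^\gamma .
\]

\paragraph{Part (c).}
Now the optimal default $m$ need not be $\mu$. Put $\gamma=(\alpha-1)/\alpha$ and
\[
\Phi^+(h,m)=\Phi(h,m)+\frac I{\alpha-1}=\int_0^\infty\bar e(\sigma^\alpha;h,m)\,\sigma^{-\alpha}d\sigma .
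\]
This is homogeneous of degree $-2\gamma$ in $h$, so $A=2\gamma\Phi^+(h,m)$. By
\eqref{eq:fine}, $\bar e(s;h,m)\ge J/2$ for $s\ge B/J$. Therefore $B>0$ and
\begin{equation}\label{eq:Alarge}
A\ge B^{-\gamma}/\kappa .
\end{equation}
We claim that
\begin{equation}\label{eq:Gsmall}
G/A\le\kappa/\log(2+A).
\end{equation}
Part (c) follows, since \eqref{eq:Alarge} and $B\le\rho^2A$ give
$A^{1+\gamma}\ge\rho^{-2\gamma}/\kappa$.

To prove the claim we may assume $A\ge2$. The set of $\sigma$ with
$\sigma^{1-\alpha}\in[A^{3/4},A^{7/8}]$ has measure at least $(\log A)/\kappa$ under
$d\sigma/\sigma$. Since $\Phi^+(h,m)\le\kappa A$, it contains a point $\sigma_0<1$ at which
$e_0=\bar e(\sigma_0^\alpha;h,m)$ satisfies
\[
\sigma_0^{1-\alpha}e_0\le\kappa A/\log A,\qquad\text{and hence}\qquad e_0\le\kappa A^{1/4}.
\]
Let $\bar w_k$ be the mean of the optimal rows $w(R,\sigma^\alpha)$, over profiles in block $k$
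and $\sigma$ uniform on $(0,\sigma_0)$. It exists because
$\E\int|w(R,\sigma^\alpha)|^2d\sigma\le2\Phi^+(h,m)$. Define a new default $m'$ by
\[
m'(t)=\mu(t),\qquad(m')^t=m^t_{\ip{\bar w_k}{h^\circ}}\quad(t\subset\X_k).
\]
The map $z\mapsto\KL(\mu^t\|m^t_z)$ is convex, and $\bar e$ is nondecreasing in $s$. With
\eqref{eq:compare} this gives $\eta:=\max_t\KL(\mu^t\|(m')^t)\le\kappa(1+e_0)$.

We have $f_R(w-\bar w_k;m')=f_R(w;m)$, and subtracting the mean lowers the mean square of the
rows. Hence
\[
\int_0^{\sigma_0}\sum_k\pi_k\varphi_k(\sigma^\alpha;m')\,\sigma^{-\alpha}d\sigma\le\Phi^+(h,m).
\]
Take $h'=(u,h^\circ\one_{\X_1},\dots,h^\circ\one_{\X_K})$, which has $\mu|h'|^2=1+D$. Below
$\sigma_0$ apply Lemma~\ref{lem:comp}. Above $\sigma_0$ use $\bar e(s;h',m')\le I+\eta$. Then
\[
\Phi^+(h',m')\le\Phi^+(h,m)+\kappa(1+\eta)^2+\kappa(1+\eta)\sigma_0^{1-\alpha}
\le\Phi^+(h,m)+\kappa A/\log A .
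\]
Since $\Psi(h,m)\le\Psi(h',m')$, we get $G\le1+\kappa A/\log A$, which proves
\eqref{eq:Gsmall}.

\paragraph{Part (d).}
At $\alpha=1$, part (a) and $B\le D$ give $2\iota\le D+\kappa D^{1/10}$. So $D\ge1/\kappa$,
while $A\le2\beta$. For $\alpha>1$, \eqref{eq:Gsmall} gives $D/A\ge1/2$ once $A$ exceeds a
constant $A_0(\alpha,\beta,\iota)$. If $A\le A_0$, then \eqref{eq:Alarge} gives
$D\ge B\ge(\kappa A_0)^{-1/\gamma}$. \qed

\subsection{Proof of Theorem~\ref{thm:geom}}
\label{app:geom}

Operators act on the centered functions in $L^2(\mu)$, and constants may depend on $\alpha$,
$\mu$ and the law of $\xi$. Write $h=\varepsilon^q\hat h$ with $\hat h$ centered, let $\sH$ be
the Gram operator of $\hat h$, and put
\[
e_\varepsilon(s)=\varepsilon^{-2}\,\bar e(\varepsilon^{2q}s;\varepsilon^q\hat h,m),\qquad
i_\varepsilon=\varepsilon^{-2}I\to\tfrac12\tr\sV .
\]
Rescale $\sigma$ by $\varepsilon^{2q/\alpha}$ in \eqref{eq:Psi}. Since
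$2+2q(1-\alpha)/\alpha=2q$, minimizing $\Psi$ is equivalent to minimizing
\[
\Psi_\varepsilon=\int_0^\infty\frac{e_\varepsilon(\sigma^\alpha)-i_\varepsilon\one_{\sigma>1}}{\sigma^\alpha}\,d\sigma
+\frac12\tr\sH .
\]
Let $\Psi_0(\sH)$ be the same expression with
$e_0(s)=\frac s2\tr\bigl(\sV(s+\sH)^{-1}\bigr)$ and $i_0=\frac12\tr\sV$.

\paragraph{Lower bounds.}
Let $y$ be the image of $\xi$ under a linear contraction of the centered functions. For small
$\varepsilon$, $Q=\mu\,(1+\varepsilon(\xi-y))$ is a distribution. The Gibbs inequality
$\log\mu(e^f)\ge Qf-\KL(Q\|\mu)$ gives
\[
\KL(R\|\mu_f)\ge\KL(R\|\mu)-\KL(Q\|\mu)-\varepsilon\,\mu(yf).
\]
Take $f=\log(m/\mu)+\ip wh$, add the ridge term, minimize over $w$ and average. The term
involving $m$ disappears because $\E y=0$. Thus
\[
e_\varepsilon(s)\ge i_\varepsilon-\varepsilon^{-2}\,\E\,\KL(Q\|\mu)-\frac{\E\ip y{\sH y}}{2s}.
\]
The choice $y=\xi$ gives $e_\varepsilon(s)\ge i_\varepsilon-\kappa\tr\sH/s$. The choice
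$y=s(s+\sH)^{-1}\xi$ and a Taylor expansion give $e_\varepsilon(s)\ge e_0(s)-O(\varepsilon)$,
uniformly in $(s,\sH,m)$.

Use the first bound for $\sigma>M$, with $M$ large and fixed, and $e_\varepsilon\ge0$
elsewhere. This gives $\Psi_\varepsilon\ge\frac14\tr\sH-\kappa$. By Fatou's lemma, the same
bounds give $\liminf\Psi_\varepsilon\ge\Psi_0(\sH)$ whenever the Gram operators converge to
$\sH$, whatever the defaults.

\paragraph{Upper bound.}
Fix a positive definite $\sH$ and take $m=\mu$. For fixed centered $z$, we have
$\varepsilon^{-2}\KL(R\|\mu_{\varepsilon z})\to\frac12\mu(\xi-z)^2$. Taking
$z=\sH(s+\sH)^{-1}\xi$ gives $\limsup e_\varepsilon(s)\le e_0(s)$. Fitting
$\log(1+\varepsilon\xi)$ exactly gives $e_\varepsilon(s)\le\kappa s$, and the zero row gives
$e_\varepsilon\le i_\varepsilon$. By the reverse Fatou lemma,
$\limsup\Psi_\varepsilon\le\Psi_0(\sH)$. For singular $\sH$ we have
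$\Psi_0(\sH+\delta)\le\Psi_0(\sH)+\delta|\X|/2$. Hence $\varepsilon^{-2q}\sH_\varepsilon$ is
bounded, and each of its limit points minimizes $\Psi_0$ over positive semidefinite operators.

\paragraph{The minimizer.}
Let $\sH_*=(c_\alpha\sV)^q$ and $S_\sigma=(\sigma^\alpha+\sH_*)^{-1}$, and let $\Pi$ be the
projection onto the range of $\sV$. For $r>0$ we have
$\int_0^\infty(\sigma^\alpha+r)^{-2}d\sigma=c_\alpha r^{-1/q}$, so
$\int_0^\infty S_\sigma\sV S_\sigma\,d\sigma=\Pi$. With $\Delta=\sH-\sH_*$, the resolvent
identity
\[
(\sigma^\alpha+\sH)^{-1}=S_\sigma-S_\sigma\Delta S_\sigma
+S_\sigma\Delta(\sigma^\alpha+\sH)^{-1}\Delta S_\sigma
\]
gives
\[
\Psi_0(\sH)-\Psi_0(\sH_*)=\frac12\tr\bigl((1-\Pi)\sH\bigr)
+\frac12\int_0^\infty\tr\bigl(\sV S_\sigma\Delta(\sigma^\alpha+\sH)^{-1}\Delta S_\sigma\bigr)\,d\sigma .
\]
Both terms are nonnegative. The first vanishes only if $\Delta(1-\Pi)=0$, and the second only
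if $\Delta\Pi=0$. So $\sH_*$ is the unique minimizer, which proves the first claim.

At $\alpha=1$ it follows that
$|h(x)-h(x')|^2=\varepsilon^2\,\E(\xi(x)-\xi(x'))^2+o(\varepsilon^2)$. As $C\to\infty$, the
divergence between the two next-token distributions tends to
\[
\E\Bigl[(1+\varepsilon\xi(x))\log\frac{1+\varepsilon\xi(x)}{1+\varepsilon\xi(x')}\Bigr]
=\frac{\varepsilon^2}2\,\E\bigl(\xi(x)-\xi(x')\bigr)^2+O(\varepsilon^3),
\]
which proves the second claim. \qed

\end{document}
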